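# Beta Probabilistic Databases Can Need a Tower of Answers: Lower Bounds for Belief Updating and Parameter Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Beta probabilistic database (B-PDB), as introduced by Meneghetti, Kennedy and Gatterbauer, keeps a Beta distribution for each tuple and revises it when query answers are observed. For hierarchical queries, one update takes polynomial time. We ask how many updates are needed.

We construct two workloads of hierarchical, self-join-free conjunctive queries with selections, over $6m+2$ tuples. All answers come from one ordinary database, and every local maximum of the likelihood is global, with log-loss zero. For priors with hyper-parameters in any fixed positive range, and for $m$ large enough, we prove that (i) on the first workload the B-PDB never approaches a local maximum, and (ii) on the second it converges to the true database, but its log-loss stays at least $1/3$ for a number of updates equal to a tower of $m$ twos.

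Both results hold for the deterministic soft-EM algorithm. They also hold, with probability $1-O(m^{-1/2})$, for i.i.d. streams and unbiased random batches of any size. Exact Bayesian inference from the uniform prior reaches any fixed positive average log-loss on these streams after $O(m\log m)$ answers.

## 1. INTRODUCTION

Meneghetti, Kennedy and Gatterbauer [8, 9] proposed learning a probabilistic database from the answers to its queries. Their basic operation, the *belief update*, conditions a product of Beta distributions on some evidence and projects the result back onto a product of Betas. They apply it incrementally to streams of answers. They also iterate it on fixed evidence, obtaining a soft-EM algorithm that is stated to converge to a local maximum of the likelihood [8, Section 5]. Finally, they suggest a stochastic variant that reads a random part of the evidence in each round [8, Section 7].

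The complexity analysis in [8] concerns a single update. It is natural to hope for a bound on the number of updates as well, at least when the queries are tractable, the answers are consistent, and there are no bad local maxima. We show that no such bound exists. Even if one also assumes convergence to the truth, the number of updates is not bounded by any elementary function of the input size.

**Example 1 (Running example).** *A table `R(id)` has candidate rows $0,1,2,\dots$, of which only row $0$ is real. For various $j$ we repeatedly observe the answer "yes" to*

```
exists(select * from R where id <= j)
```

*Suppose other evidence keeps row $0$ in doubt. Row $1$ then takes part of the credit, and its probability of being absent falls like $1/t$ after $t$ updates. Row $2$ earns credit only when row $1$ is absent. Its total credit is about $\sum_{s\le t}1/s$, so its absence probability falls like $1/\log t$. For row $3$ the rate is $1/\log\log t$, and so on. If the doubt about row $0$ can be resolved only after row $m$ has moved appreciably, the wait is a tower of height about $m$.*

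The example gives only the intuition. A proof must control the implicit Digamma equations that define an update, and must show that sampling noise cannot end the wait early.

Our contributions are as follows. Items 2 and 3 assume a bounded prior and large $m$, and hold with high probability when the evidence is sampled.

1. **A step-size law.** Every sequence of belief updates is a gradient ascent on expected log-odds. Up to constants depending on the prior, a tuple's step size is the reciprocal of one plus the sum of its past squared scores. As a result, the total sampling noise that a tuple receives over an infinite stream has bounded variance (Section 3).
2. **Permanent failure.** Belief updating can stay away from every local maximum forever, although all local maxima are global (Theorem 3).
3. **A non-elementary lower bound.** Under the same conditions, it can converge to the true database and still need a tower of updates (Theorem 4).

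## 2. BACKGROUND

### 2.1 Belief Updates

A B-PDB assigns to each tuple a distribution $\mathcal Be(a,b)$. For query processing, the tuples are independent and each is present with probability $\mu=a/(a+b)$. We write $\boldsymbol\mu$ for the vector of these probabilities.

An *observation* $o$ is a Boolean query together with its answer, viewed as an event. *Evidence* is a probability distribution $\mathcal E$ over finitely many observations. The evidence of [8], in which query $\varphi_j$ is true with frequency $\tau_j$, puts weight $\tau_j/k$ on $\varphi_j$ and $(1-\tau_j)/k$ on its negation, for $j=1,\dots,k$. A query that is asked more often is listed several times.

For each tuple, the belief update computes
$$r=\sum_o\mathcal E(o)\,\mathbb P[\text{the tuple is present}\mid o].$$
It replaces $\mathcal Be(a,b)$ by the Beta distribution that has the same expectations of $\ln\theta$ and $\ln(1-\theta)$ as the mixture
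$$r\,\mathcal Be(a+1,b)+(1-r)\,\mathcal Be(a,b+1). \tag{1}$$
This is Algorithm 1 of [8]. We assume that it is carried out exactly.

We call $\delta=r-\mu\in[-\mu,1-\mu]$ the tuple's *score*. Since $\mathbb P[o]$ is affine in $\mu$,
$$\delta=\mu(1-\mu)\sum_o\mathcal E(o)\,\frac{\partial\ln\mathbb P[o]}{\partial\mu}. \tag{2}$$

### 2.2 Workloads and Runs

A *workload* $\mathcal W$ is a fixed distribution over observations. Its log-likelihood is
$$L(\boldsymbol\mu)=\sum_o\mathcal W(o)\ln\mathbb P[o]\le0 .$$
Thus $-L$ is the expected log-loss on a fresh observation. By a *local maximum* we mean a local maximum of the continuous function $e^L$ on the closed cube of tuple probabilities.

**Definition 1 (Run).** *A run on $\mathcal W$ is a sequence of belief updates with evidence $\mathcal E(0),\mathcal E(1),\dots$, where the conditional expectation of each $\mathcal E(t)$ given the past is $\mathcal W$.*

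Taking $\mathcal E(t)=\mathcal W$ gives the soft-EM algorithm (Algorithm 2 of [8]). Drawing one observation per step gives incremental updating on an i.i.d. stream. Random batches of any size, drawn with or without replacement within each batch, also give runs.

Throughout, all initial hyper-parameters lie in $[1/D,D]$ for a fixed $D\ge1$. The uniform prior has $D=1$. The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $D$, and "large $m$" means large in terms of $D$. We write $\Delta F(t)=F(t+1)-F(t)$, and define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

## 3. THE STEP SIZE OF A BELIEF UPDATE

Fix one tuple, let $\psi$ be the Digamma function, and put
$$z=\psi(a)-\psi(b),\qquad \eta=\frac1a+\frac1b,\qquad V(t)=1+\sum_{s<t}\delta(s)^2 .$$
Here $z$ is the expectation of $\ln(\theta/(1-\theta))$.

**Theorem 1.** *For every sequence of belief updates,*
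$$\Delta z(t)=\eta(t)\,\delta(t),\qquad \Big|z(t)-\ln\frac{\mu(t)}{1-\mu(t)}\Big|\le\eta(t),\qquad \eta(t)\asymp\frac1{V(t)} .$$

*Proof.* See Appendix B. □

In particular, $\eta\lesssim1$, $\sum_t\eta(t)=\infty$, and $\mu/(1-\mu)\asymp e^z$. We use these facts freely.

**Corollary 1.** *There is a constant $\lambda\in(0,1)$, depending only on $D$, such that the following hold.*

*(a) $\mu(t)\gtrsim1/(t+1)$.*

*(b) $\sum_t(\eta(t)\delta(t))^2\lesssim1$.*

*(c) If $\sum_{s<t}\max(\delta(s),0)\le1$, then $\mu(s)\le\lambda$ and $\eta(s)\asymp1$ for all $s\le t$.*

*Proof.* (a) Since $\delta\ge-\mu$, we have $\Delta e^{-z}\le e^{-z}(e^{\eta\mu}-1)\lesssim e^{-z}\mu\lesssim1$.

(b) Since $V(t+1)\le2V(t)$, we have $\delta(t)^2/V(t)^2\le2/V(t)-2/V(t+1)$. This telescopes.

(c) Let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$, and let $P(s)$ be the sum of $\eta\delta^-$ before time $s$. Then $z(s)\le O(1)-P(s)$ for $s\le t$. This gives both $\mu\le\lambda$ and $\delta^-\le\mu\lesssim e^{-P}$. Hence
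$$\Delta\ln V\le\delta^2/V\lesssim\eta\delta^2\lesssim e^{-P}\Delta P+\delta^+ .$$
As $\Delta P\lesssim1$, we have $e^{-P}\Delta P\lesssim-\Delta e^{-P}$. Summing gives $V(t)\lesssim1$. □

In a run, call $\bar\delta=\mathbb E[\delta\mid\text{past}]$ the *drift*. By (2), it equals $\mu(1-\mu)\,\partial L/\partial\mu$.

**Corollary 2.** *In every run,*
$$z(t)=z(0)+\sum_{s<t}\eta(s)\bar\delta(s)+M(t), \tag{3}$$
*where $M(t)$ converges almost surely and $\Pr[\sup_t|M(t)|>\nu]\lesssim\nu^{-2}$ for all $\nu>0$. For soft-EM, $M\equiv0$.*

*Proof.* The step size $\eta(s)$ is determined before $\mathcal E(s)$ is drawn, so $M(t)=\sum_{s<t}\eta(s)(\delta(s)-\bar\delta(s))$ is a martingale. By Corollary 1(b),
$$\mathbb E[M(t)^2]\le\mathbb E\sum_s(\eta(s)\delta(s))^2\lesssim1 .$$
Apply Doob's maximal inequality and convergence theorem. □

The update is symmetric under exchanging $a$ and $b$. From now on, we apply these results to the probability that a tuple is **absent**, and $z$, $\delta$ and $\bar\delta$ refer to that probability.

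## 4. TWO HARD WORKLOADS

Let $m\ge3$ and $n=2m$. The tuples are a *coin* $C$, a *chain* $X_1,\dots,X_n$, *guards* $Y_1,\dots,Y_m$, and a primed copy of each. The *mirror image* of a statement exchanges primed and unprimed symbols. The true database $w^*$ contains the coins and the guards, and no chain tuple.

The *pair workload* and the *prefix workload* are uniform over the following $k=7m^2+2m$ observations. They differ only in $\varphi_j$ and $\varphi_j'$.

| query | lineage | answer | copies |
|---|---|---|---|
| $\alpha$ | $C$ | yes | $m^2$ |
| $\beta$ | $C\wedge(X_1\vee\dots\vee X_n)\wedge(Y_1\vee\dots\vee Y_m)$ | no | $m^2$ |
| $\varphi_j$, $j\le m$ | pair: $C'\vee X_j$; prefix: $C'\vee X_1\vee\dots\vee X_j$ | yes | 1 |
| $\alpha',\beta',\varphi_j'$ | mirror images | as above | as above |
| $\gamma_{ij}$, $i,j\le m$ | $Y_i\vee Y_j'$ | yes | 3 |

Every answer is correct in $w^*$.

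**Example 1 (continued).** *Store $C',X_1,\dots,X_n$ as rows $0,\dots,n$ of `R`. Store $C,X_1',\dots,X_n'$ likewise in a table `S`, and the guards in a table `U`. Then $\beta$ and $\beta'$ each test a product of three selections, one from each table. Every other query tests a single selection. So all the queries are self-join-free and hierarchical, with read-once lineage. The queries $\alpha'$ and $\beta'$ pull row $0$ of `R` in opposite directions, which keeps it in doubt.*

**Theorem 2.** *For both workloads, every local maximum has $L=0$, and is therefore global.*

**Theorem 3.** *Let $m$ be large, and consider any run on the pair workload from a prior with hyper-parameters in $[1/D,D]$. With probability $1-O(m^{-1/2})$, and with certainty for soft-EM, $L(\boldsymbol\mu(t))\le-1/3$ for all $t$. In that case, no accumulation point of the run is a local maximum.*

**Theorem 4.** *Let $m$ be large, and consider any run on the prefix workload from a prior with hyper-parameters in $[1/D,D]$. With probability $1-O(m^{-1/2})$, and with certainty for soft-EM, both of the following hold:*

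*(a) $L(\boldsymbol\mu(t))\le-1/3$ for all $t\le\mathrm{tow}(m)$;*

*(b) $\boldsymbol\mu(t)$ converges to $w^*$, so $L(\boldsymbol\mu(t))\to0$.*

The workloads themselves are statistically easy. Consider a learner that puts a uniform prior on one vector $\boldsymbol\theta$ of tuple probabilities, shared by all observations, and keeps the exact posterior.

**Proposition 1.** *On either workload, this learner's total log-loss over the first $t$ observations is at most $(6m+2)\ln(t+1)$.*

*Proof.* Every observation holds in $w^*$. So the product of the learner's predictive probabilities is
$$\int\prod_{s<t}\mathbb P[o_s\mid\boldsymbol\theta]\,d\boldsymbol\theta\ \ge\ \int\mathbb P[w^*\mid\boldsymbol\theta]^t\,d\boldsymbol\theta=(t+1)^{-(6m+2)} .\qquad\square$$

### 4.1 The Likelihood

Let $c,x_i,y_i$ be the absence probabilities of $C,X_i,Y_i$. Put
$$p_0=1,\qquad p_j=x_1\cdots x_j,\qquad g=y_1\cdots y_m,\qquad q=1-(1-c)(1-p_n)(1-g).$$
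Thus $q$ is the probability that $\beta$ is false, and $\max(c,p_n)\le q\le c+p_n+g$. Let $f_j=x_j$ for the pair workload and $f_j=p_j$ for the prefix workload. Then
$$kL=\Big[m^2\ln(1-c)+m^2\ln q+\sum_{j\le m}\ln(1-c'f_j)\Big]+\big[\text{mirror}\big]+3\sum_{i,j}\ln(1-y_iy_j'). \tag{4}$$

Writing $\omega(\xi)=\xi/(1-\xi)$, the drifts are
$$k\bar\delta_c=c\Big[-m^2+m^2\,\frac{1-q}{q}-\sum_{j\le m}\frac{(1-c)f_j'}{1-cf_j'}\Big], \tag{5}$$
$$k\bar\delta_{x_i}=(1-x_i)\Big[m^2(1-c)(1-g)\frac{p_n}{q}-\sum_{j:\,X_i\text{ occurs in }\varphi_j}\omega(c'f_j)\Big], \tag{6}$$
$$k\bar\delta_{y_i}=(1-y_i)\Big[m^2(1-c)(1-p_n)\frac gq-3\sum_j\omega(y_iy_j')\Big]. \tag{7}$$

Each summand in (5) lies in $[0,1]$. Only $\beta$ contributes positively to the scores of $x_i$ and $y_i$. So, whatever evidence is sampled,
$$\delta_{x_i}\le p_n/q\le p_n/c,\qquad \delta_{y_i}\le g/c. \tag{8}$$
The same bounds apply to the positive terms of $\bar\delta_{x_i}$ and $\bar\delta_{y_i}$.

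*Proof of Theorem 2.* The function $e^L$ is positive inside the cube, so it is positive at any local maximum. At such a point, $c,c'<1$, $q,q'>0$ and all $y_iy_j'<1$. The bracket in (5) equals $k(1-c)\,\partial L/\partial c$. It is nonpositive, because $c$ can be increased. Hence
$$m^2(1-q)/q\le m^2+m, \tag{9}$$
and the mirror inequality holds too.

We first show that one of the vectors $\mathbf y,\mathbf y'$ is zero. Suppose not, and assume by symmetry that $g\le g'$. Then $g<1$. Replace $\mathbf y$ by $e^{-\zeta}\mathbf y$. By (9), the derivative of $kL$ at $\zeta=0$ is
$$3\sum_{i,j}\omega(y_iy_j')-m^3\,\frac{1-q}q\,\omega(g)\ \ge\ 3\sum_{i,j}\omega(y_iy_j')-(m^3+m^2)\,\omega(g).$$
If $g=0$, this is positive. If $g>0$, convexity of $\zeta\mapsto\omega(e^\zeta)$ gives
$$\sum_{i,j}\omega(y_iy_j')\ge m^2\omega\big((gg')^{1/m}\big)\ge m^2\omega(g^{2/m})\ge\tfrac12m^3\omega(g).$$
The last step is Bernoulli's inequality $g^{-2/m}-1\le\frac2m(g^{-1}-1)$. Since $m\ge3$, the derivative is again positive. This contradicts local maximality.

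By symmetry, we may now assume $\mathbf y'=0$. Then $\mathbf y$ affects (4) only through $q$. If $q<1$, moving $\mathbf y$ towards $(1,\dots,1)$ strictly increases $q$. So $q=1$, which means that $p_n=1$ or $g=1$. Now (4) is strictly decreasing in $c$, so $c=0$.

With $c=0$, the vector $\mathbf x'$ affects (4) only through $q'$. The same argument gives $q'=1$, and then $c'=0$. Every term of (4) now vanishes. □

## 5. LOWER BOUNDS

Put $\nu=m^{3/4}$ and $\varepsilon=e^{-3\nu}$. Let $\mathcal G$ be the event that, for every tuple, the martingale in (3) converges and never exceeds $\nu$ in absolute value. By Corollary 2 and a union bound, $\Pr[\mathcal G]\ge1-O(m^{-1/2})$. For soft-EM, $\mathcal G$ always holds.

In Sections 5 and 6 we assume that $\mathcal G$ holds and that $m$ is large. All remaining arguments are deterministic. The expression $e^{O(\nu)}$ denotes a factor whose logarithm is $O(\nu)$ in absolute value. Such factors are negligible against $\lambda^{-m}$.

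### 5.1 Guards and Coins

In Theorem 2, the guards provide an improving direction: one group goes to zero, which frees the other. A run does not take this direction, because the two groups shrink together.

**Lemma 1.** *For both workloads, all $y_i$ and $y_j'$ tend to $0$, and $g(t),g'(t)\le\lambda^{m/2}(t+1)^{-3}$ for all $t$.*

*Proof.* We prove the bound by induction on $t$. Assume it holds at all times $s<t$. Corollary 1(a) gives $\sum_{s<t}g(s)/c(s)\lesssim\lambda^{m/2}$, so this sum and its mirror image are at most $1$. By (8) and Corollary 1(c), every guard has absence probability at most $\lambda$, and step size $\asymp1$, up to time $t$.

Let $-P_i(s)$ be the contribution of the negative term of (7) to the sum in (3). So $P_i$ is nondecreasing and $P_i(0)=0$. The positive term contributes $O(1)$ in total. With $\sigma=\sum_iy_i$ and $\sigma'=\sum_jy_j'$, we have, up to time $t$,
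$$y_i=e^{-P_i+O(\nu)},\qquad \Delta P_i\asymp y_i\sigma'/m^2\le1, \tag{10}$$
together with the mirror images.

We draw two comparisons from (10). First, $\sum_i\Delta P_i\asymp\sigma\sigma'/m^2\asymp\sum_j\Delta P_j'$, so $\sum_iP_i\asymp\sum_jP_j'$. Second,
$$\Delta e^{P_i}\asymp e^{P_i}\Delta P_i=e^{O(\nu)}\sigma'/m^2 .$$
Up to the factor $e^{O(\nu)}$, this does not depend on $i$. Summing over time gives $|P_i-P_l|\lesssim\nu$ for all $i,l$, and likewise for the primed group. Together, the two comparisons yield $P_j'\lesssim P_i+\nu$ for all $i,j$.

By (10) and monotonicity, there is therefore a constant $K$ such that
$$y_i(s)\,y_1'(s)\ge e^{-K(P_i(t)+\nu)}\qquad\text{for all }s<t.$$
Hence $P_i(t)\gtrsim t\,m^{-2}e^{-K(P_i(t)+\nu)}$. It follows that $t+1\le e^{K'(P_i(t)+\nu)}$ for another constant $K'$. By (10),
$$y_i(t)\le e^{O(\nu)}(t+1)^{-1/K'}. \tag{11}$$

Bound $\lceil3K'\rceil$ of the factors of $g(t)$ by (11), and the others by $\lambda$. This gives
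$$g(t)\le\lambda^{m-O(1)}e^{O(\nu)}(t+1)^{-3}\le\lambda^{m/2}(t+1)^{-3}.$$
The same holds for $g'$. No constant depends on $t$, so the induction closes. Finally, (11) and its mirror image give the limits. □

Let $T$ be the first time $t$ at which $\sum_{s\le t}\big(p_n(s)+p_n'(s)\big)>\varepsilon$. Set $T=\infty$ if there is no such time.

**Lemma 2.** *For both workloads, $L(\boldsymbol\mu(t))\le-1/3$ for all $t<T$. Moreover, there is a constant $\kappa\in(0,1]$ such that, with $\rho=\kappa\varepsilon/m^2$ and $A_j(t)=\rho\sum_{s<t}f_j(s)$, all $t\le T$ satisfy*
$$x_i(t)\le\lambda\quad(i\le n),\qquad x_j(t)\le e^{2\nu-A_j(t)}\quad(j\le m). \tag{12}$$
*The mirror image of (12) also holds.*

*Proof.* Let $\varepsilon_1=\varepsilon+\lambda^{m/2}$. For $t<T$, Lemma 1 gives $q\le c+\varepsilon_1$, so $(1-c)q\le(1+\varepsilon_1)^2/4$. All terms of (4) are nonpositive, and therefore
$$L\le\frac{2m^2}{k}\ln\frac{(1+\varepsilon_1)^2}4 .$$
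As $m$ grows, the right side tends to $-\frac27\ln4<-0.39$. This proves the first claim.

Next we bound the coins from below. If $t<T$ and $c\le1/4$, then $q\le1/3$, and (5) is nonnegative. Choose a constant $z_*<z_c(0)$ such that $z_c\le z_*$ implies $c\le1/4$. Given $t\le T$, consider the last time $s\le t$ with $z_c(s)>z_*$. If $s<t$, the next step changes $z_c$ by $O(1)$, and all later drifts before time $t$ are nonnegative. In either case, (3) gives $z_c(t)\ge z_*-O(1)-2\nu$. Hence $c(t)\ge\varepsilon$, and similarly $c'(t)\ge\varepsilon$.

It follows that $\sum_{s<T}p_n(s)/c(s)\le1$. By (8) and Corollary 1(c), every chain tuple has $x_i\le\lambda$ and $\eta\asymp1$ up to time $T$. For $j\le m$, the positive term of $\bar\delta_{x_j}$ contributes $O(1)$ to (3) in total. The term due to $\varphi_j$ is at most $-(1-\lambda)\varepsilon f_j/k$ at each step. So $z_{x_j}(t)\le O(1)+\nu-A_j(t)$ for a suitable $\kappa$, which gives (12). □

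It remains to bound $T$ from below.

### 5.2 Simple Case: Pair Queries

*Proof of Theorem 3.* Here $\Delta A_j=\rho x_j\le1$. By (12), for $j\le m$,
$$\sum_{t\le T}x_j(t)^2\le\frac{e^{2\nu}}\rho\sum_{t\le T}e^{-A_j(t)}\Delta A_j(t)\le\frac{2e^{2\nu}}\rho=e^{O(\nu)} .$$
Since $p_n\le\lambda^{n-2}(x_1^2+x_2^2)/2$, we get
$$\sum_{t\le T}p_n(t)\le\lambda^{n-2}e^{O(\nu)}<\varepsilon/2 .$$
The same holds for $p_n'$. A finite $T$ would contradict its own definition, so $T=\infty$. Lemma 2 and Theorem 2 finish the proof. □

### 5.3 Prefix Queries

*Proof of Theorem 4(a).* By Lemma 2, it suffices to show that a finite $T$ exceeds $\mathrm{tow}(m)$.

Put $A_0(t)=\rho t$. Since $p_j=x_jp_{j-1}$, we have $\Delta A_j=x_j\Delta A_{j-1}\le1$ for $1\le j\le m$. For $t\le T$, inequality (12) gives
$$\Delta e^{A_j}\le2e^{A_j}\Delta A_j\le2e^{2\nu}\Delta A_{j-1}.$$
Sum over $t\le T$, and write $A_j$ for $A_j(T+1)$. Then
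$$A_{j-1}\ge\frac{e^{A_j}-1}{2e^{2\nu}}. \tag{13}$$

By the definition of $T$ and by symmetry, we may assume $\sum_{t\le T}p_n(t)>\varepsilon/2$. As $p_n\le\lambda^mp_m$,
$$A_m\ge\rho\,\varepsilon\,\lambda^{-m}/2\ge m .$$
Whenever $A_j\ge m$, the right side of (13) is at least $2^{A_j}$, because $(e/2)^m\ge4e^{2\nu}$. So $A_{j-1}\ge2^{A_j}$ for $j=m,\dots,1$. Hence $T+1\ge A_0>\mathrm{tow}(m)+1$. □

## 6. EVENTUAL CONVERGENCE

On the prefix workload, the run does recover in the end. Below, "eventually" means from some time on, and that time may depend on the run. Every step also holds in mirror image.

*Proof of Theorem 4(b).* The guards converge to their values in $w^*$ by Lemma 1. We treat the other tuples in four steps.

*Step 1: eventually $c\le\lambda_1$, for a constant $\lambda_1<1$ depending only on $D$.* Since $q\ge c$, equation (5) gives $k\bar\delta_c\le m^2(1-2c)$. Thus $\bar\delta_c\le-1/18$ when $c\ge3/4$. Choose a constant $z^*$ such that $z_c\ge z^*$ implies $c\ge3/4$.

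Because $\sum\eta=\infty$ and $M$ is bounded, (3) shows that $z_c<z^*$ infinitely often. Take such a time, late enough that $M$ varies by at most $1$ afterwards. Each later excursion above $z^*$ begins with a step of size $O(1)$ and then has negative drift. So eventually $z_c\le z^*+O(1)$.

*Step 2: $\sum_tp_i(t)=\infty$ for every $i\le n$.* This is clear for $i=0$. Suppose it holds for $i-1$ and fails for $i$. By (6) and Step 1, eventually $\bar\delta_{x_i}\ge-O(p_i)$. Then (3) bounds $z_{x_i}$ from below, so $\inf_tx_i(t)>0$. But $p_i=x_ip_{i-1}$, so $\sum_tp_i(t)=\infty$, a contradiction.

*Step 3: $x_i\to1$ for $i=n,n-1,\dots,1$.* Assume that $x_l\to1$ for all $l>i$. Then eventually $p_j\le2p_n$ for all $j\ge i$. Put $\pi=p_n/q\in[p_n,1]$. By Step 2, $\sum_t\pi(t)=\infty$.

Eventually, the bracket in (6) is at least
$$\frac{m^2(1-\lambda_1)}2\,\pi-\frac{2m}{1-\lambda_1}\,\pi\ \gtrsim\ m^2\pi ,$$
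so $\bar\delta_{x_i}\gtrsim(1-x_i)\pi$.

We also need a lower bound on the step size. The observation $\beta$ gives $x_i$ a score between $0$ and $\pi$. Each $\varphi_j$ containing $X_i$ eventually gives a score of absolute value at most $p_j/(1-\lambda_1)\lesssim\pi$. All other observations give score zero. Hence eventually $\delta_{x_i}^2\lesssim\pi$. By Theorem 1,
$$\eta(t)\gtrsim\Big(K_0+\sum_{s<t}\pi(s)\Big)^{-1}$$
for some finite $K_0\ge1$ that depends on the run. Thus $\eta\pi\gtrsim\Delta\ln\big(K_0+\sum_{s<t}\pi(s)\big)$, and so $\sum_t\eta\pi=\infty$.

The drift sum in (3) is eventually nondecreasing. If it were bounded, $z_{x_i}$ would be bounded above, and $1-x_i$ would stay bounded away from zero. Then $\sum\eta\pi=\infty$ would force the drift sum to diverge. So the drift sum tends to infinity, and $x_i\to1$.

*Step 4: $c\to0$.* Now $q\to1$, so (5) gives $\bar\delta_c\le-c/10$ eventually. If the drift sum were bounded below, $c$ would stay bounded away from zero, and $\sum\eta=\infty$ would give a contradiction. Hence $z_c\to-\infty$. □

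## 7. RELATED WORK

The model, the mixture (1) and the update rule are due to Meneghetti, Kennedy and Gatterbauer [8]. Their journal article [9] also treats disjoint-independent databases. Dylla and Theobald [3] prove that fitting tuple probabilities to labeled lineage formulas is NP-hard even when inference is easy. Our instances have an evident optimum, so their difficulty comes from the update rule. We know of no earlier lower bound on the number of belief updates.

Classical theory guarantees, under regularity conditions, only that EM approaches stationary points [13]. Kunstner, Kumar and Schmidt [6] give non-asymptotic stationarity rates for exponential families. It is therefore expected that special starting points can miss a local maximum. Theorem 3 shows failure from every prior in a prescribed box, and shows that the failure survives sampling noise. Jin et al. [5] prove that randomly initialized EM fails on certain Gaussian mixtures, where bad local maxima exist. Furman et al. [4] show that benign landscapes of tree tensor networks can coexist with hard targets such as parity.

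The closest time lower bounds concern gradient methods. Du et al. [2] prove an exponential bound for escaping saddle points. Li, Wei, Chi and Chen [7] prove a bound for softmax policy gradient that is doubly exponential in the effective horizon. They use exact gradients and a chain whose stages each increase the delay polynomially. Our chain follows the same staged design, but each stage exponentiates the delay, and the evidence may be sampled.

Several ingredients have precedents. Iterated logarithms like those of Example 1 appear in the analysis by Soudry et al. [12] of gradient descent on degenerate separable data. There they are lower-order terms, and the loss still decays as $O(1/t)$. Lemma 1 adapts the idea that gradient dynamics keep multiplied factors balanced [1]. Streaming belief updating is a form of assumed-density filtering [10]. The step size in Theorem 1 has the form that SC-Adagrad [11] adopts by design.

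## 8. CONCLUSIONS AND FUTURE WORK

The polynomial cost of one belief update does not extend to an elementary bound on the cost of learning. This remains true for hierarchical queries, consistent answers, uniform priors and likelihoods without bad local maxima. Unbiased subsampling does not help on our workloads, because the update shrinks its own step size fast enough to keep the total noise bounded.

These are worst-case, asymptotic results about the update rule of [8], and the true database lies on the boundary of the parameter cube. We leave open whether the tower persists when all true probabilities are bounded away from $0$ and $1$. It would also be useful to know which workloads admit polynomial convergence, and whether another rule with two numbers per tuple has a general guarantee.

## APPENDIX

### A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D$ | Bound on the prior hyper-parameters and their reciprocals |
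| $L$ | Log-likelihood of the workload |
| $z,\ \eta$ | Expected log-odds and step size of a tuple |
| $\delta,\ \bar\delta,\ M$ | Score, drift and accumulated noise |
| $c,\ x_i,\ y_i$ | Absence probabilities of coin, chain and guard tuples |
| $p_j,\ g$ | $x_1\cdots x_j$ and $y_1\cdots y_m$ |
| $q$ | Probability that $\beta$ is false |
| $\lambda$ | Constant from Corollary 1 |
| $\nu,\ \varepsilon$ | $m^{3/4}$ and $e^{-3\nu}$ |

### B. PROOFS

*Proof of Theorem 1.* Consider one update, and mark the new values with a hat. Write $F$ and $\hat F$ for the old and new Beta distributions, and $G$ for the mixture (1). Under $F$, the expectations of $\ln\theta$ and $\ln(1-\theta)$ are
$$u=\psi(a)-\psi(a+b),\qquad v=\psi(b)-\psi(a+b).$$
Matching these moments with those of $G$, and using $\psi(\xi+1)=\psi(\xi)+1/\xi$, gives
$$\hat u=u+\delta/a,\qquad \hat v=v-\delta/b. \tag{14}$$
This is Equation (20) of [8]. Since $z=u-v$, the first claim follows. The second follows from $\ln\xi-1/\xi\le\psi(\xi)\le\ln\xi$.

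For the third claim, we track the differential entropy $h$ of $Z=\ln(\theta/(1-\theta))$. The density of $Z$ is $\theta^a(1-\theta)^b/B(a,b)$, so $h=\ln B(a,b)-au-bv$. By (14), $a\hat u+b\hat v=au+bv$. Therefore
$$\mathrm{KL}(\hat F\|F)=-\hat h-a\hat u-b\hat v+\ln B(a,b)=h-\hat h. \tag{15}$$
In particular, $h$ never increases.

*Entropy determines the step size.* Let $d=\min(a,b)$. The variable $Z$ is the difference of the logarithms of independent Gamma variables with shapes $a$ and $b$. Its variance is $\psi'(a)+\psi'(b)\le2(1/d+1/d^2)$. Convolution does not increase the maximum of a density, so the density of $Z$ is at most $d^de^{-d}/\Gamma(d)$. By Stirling's bound, this is at most $\sqrt{d/2\pi}$.

Entropy is at least minus the logarithm of the maximal density, and at most the entropy of a Gaussian with the same variance. Hence
$$2\pi/d\le e^{2h}\le4\pi e\,(1/d+1/d^2).$$
Since $h$ never increases, the left inequality gives $d\gtrsim1$ at all times. Consequently,
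$$e^{2h}\asymp1/d\asymp\eta\lesssim1. \tag{16}$$

*Upper bound on the divergence.* The log-ratio of the densities of $\hat F$ and $F$ is affine in $\ln\theta$ and $\ln(1-\theta)$. It therefore has the same mean under $\hat F$ as under $G$, and
$$\mathrm{KL}(\hat F\|F)=\mathrm{KL}(G\|F)-\mathrm{KL}(G\|\hat F)\le\chi^2(G\|F).$$
The density of $G$ relative to $F$ is $1+\delta(\theta-\mu)/(\mu(1-\mu))$. The variance of $\theta$ under $F$ is $\mu(1-\mu)/(a+b+1)$. Thus
$$\chi^2(G\|F)=\frac{\delta^2}{\mu(1-\mu)(a+b+1)}\le\eta\delta^2 .$$

*Lower bound on the divergence.* For $|\zeta|\le d/2$, let
$$\Lambda(\zeta)=\ln\mathbb E_F[e^{\zeta Z}]=\ln\frac{\Gamma(a+\zeta)\Gamma(b-\zeta)}{\Gamma(a)\Gamma(b)} .$$
Then $\Lambda(0)=0$, $\Lambda'(0)=z$, and $\Lambda''\le2\psi'(d/2)\le K\eta$ for a constant $K$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\hat F\|F)\ge\zeta\hat z-\Lambda(\zeta)\ge\zeta\eta\delta-K\eta\zeta^2/2 .$$
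Take $\zeta$ to be a sufficiently small positive constant times $\delta$. This is allowed because $|\delta|\le1$ and $d\gtrsim1$. We obtain $\mathrm{KL}(\hat F\|F)\gtrsim\eta\delta^2$.

Combining the two bounds with (15) gives $h-\hat h\asymp\eta\delta^2\lesssim1$. By (16),
$$e^{-2\hat h}-e^{-2h}\asymp e^{-2h}\,\eta\,\delta^2\asymp\delta^2 .$$
Summing over the updates, and using $e^{-2h(0)}\asymp1$, yields $e^{-2h(t)}\asymp V(t)$. By (16) again, $\eta(t)\asymp1/V(t)$. □
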